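# Collective Revelation When Experts Decide When to Stop

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experts often decide how much evidence to gather by looking at the evidence they already have. Such optional stopping is harmless for Bayesian aggregation, but it sharply limits elicitation without ground truth. We study the collective revelation model of Goel, Reeves, and Pennock, with binary observations, a known prior whose support is an interval, and agents who report their tallies of successes and failures. We ask that truthful reporting remain an equilibrium whatever stopping rules the agents follow. For any number of agents, every such mechanism with bounded rewards leaves each agent indifferent among all reports. To provide any incentive, the amount at stake must grow at least linearly in the number of peer observations. The logarithmic rule attains this rate when the prior's support is bounded away from 0 and 1. Among rules that score an arbitrary beta belief against a single stopped tally, it is also the only one that is proper for every stopping rule, up to scale and report-independent terms. For normal observations with a normal prior, the stakes must outgrow every polynomial.

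**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Peer prediction, optional stopping, scoring rules, mechanism design

## 1. INTRODUCTION

A physician asked about the frequency of a side effect may have examined ten patients or a thousand, and someone who consults several physicians needs to know which. The *collective revelation* mechanism of Goel, Reeves, and Pennock [9] finds out without observing any ground truth. It infers each agent's private sample from its report, and scores that report against the samples inferred for the others. The analysis treats the size of a sample as unrelated to its contents. But people who pay for observations have reason to stop when the evidence is clear and to continue when it is not [15, 18]. What becomes of collective revelation when agents decide when to stop?

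Aggregation is unaffected, since a Bayesian posterior ignores the stopping rule [3]. Incentives are affected, since an agent is paid for predicting its peers' reports, and those depend on when the peers stop. The administrator would like a mechanism that is: (1) *strict*, so that lying is costly; (2) *bounded*, so that rewards lie in a fixed range; and (3) *stopping-proof*, so that truthfulness is an equilibrium under all stopping rules.

We show that these properties are incompatible for mechanisms that ask for tallies of binary observations. This holds for any number of agents and any known prior whose support is an interval. In fact, a stopping-proof mechanism whose stakes grow sublinearly in the number of peer observations gives every report the same expected reward. The linear rate is optimal for priors supported away from 0 and 1. We also show that if a rule scores every beta belief properly against a single optionally stopped tally, then it is logarithmic. Neither result assumes that rewards are continuous in the report.

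After reviewing earlier work, we give the model in Section 2. Section 3.1 describes the logarithmic mechanism, Section 3.2 proves the lower bound, and Section 3.3 proves uniqueness. Section 4 discusses limitations, and the Appendix treats normal observations.

### Background and Related Work

Table 1 shows that any two of the three properties can be had together.

| | Strict for Fixed Samples | Bounded | Stopping-Proof |
|---|:-:|:-:|:-:|
| Flat Payment | | • | • |
| Collective Revelation [9] | • | • | |
| Logarithmic Rule [5, 12] | • | | • |

**Table 1: Mechanisms for eliciting binary tallies under a beta prior. By Theorem 3.2, no mechanism earns all three bullets.**

*Peer prediction* [14] scores a report against other reports, using their known joint distribution. Collective revelation [9] allows private sample sizes. Frongillo, Chen, and Kash [7] elicit sample sizes under other conjugate priors, using observations drawn by the administrator. Aznag et al. [2] study multi-task mechanisms with a random number of samples, but there the mechanism does the stopping.

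*Pointwise mutual information* payments were proposed by Kong and Schoenebeck [12] and applied to datasets by Chen, Shen, and Zheng [5]. They equal the logarithmic rule up to a report-independent term. They depend only on the prior and the posteriors, so their robustness to stopping is implicit in that work. Chen et al. obtain bounded rewards for a single question by rescaling, when the logarithmic score happens to be bounded. Our contribution is the converse direction: the lower bounds and the uniqueness theorem, which to our knowledge are new.

*The logarithmic rule* has been characterized by locality [4] and by a supermartingale property of exponentiated score differences [16]. We assume neither. Robustness to an unknown observation scheme does not by itself force the logarithm, since many survival scores are proper under unspecified non-informative censoring [6]. Finally, Girshick, Mosteller, and Savage [8] construct unbiased estimates from stopped binomial samples, but their estimates require knowledge of the stopping rule.

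## 2. THE SETTING

Suppose that $N\ge2$ physicians each examine patients to learn the probability $p$ of a side effect. A *tally* $y=(s,f)$ records $s$ successes and $f$ failures. Write
$$|y|=s+f,\qquad L_y(p)=p^s(1-p)^f,\qquad H=(1,0),\qquad T=(0,1).$$
Our assumptions are as follows.

1. *Common prior.* The agents and the administrator share a prior $F$ on $(0,1)$. Its support is a nondegenerate interval $I\subseteq[0,1]$, with interior $J$. Beta priors are an example.

2. *Independent private evidence.* Given $p$, the agents observe independent streams of independent Bernoulli$(p)$ trials.

3. *Optional stopping.* Each agent follows a *rule*: a bounded stopping time for its own stream that takes at least $m$ observations. The floor $m\ge0$ is fixed and known; in [9] it is 1. The possible tallies are $\mathcal E=\{y:|y|\ge m\}$.

4. *Rationality and risk neutrality.* Agents are Bayesian and maximize expected reward.

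Allowing randomized or unbounded rules would only make stopping-proofness harder to achieve.

An agent with tally $e$ has posterior $dF_e\propto L_e\,dF$, whichever rule it used. It assigns probability $Q_e(y)=\int L_y\,dF_e$ to any particular further sequence with tally $y$. Given truthful reports, the administrator computes the full-information posterior $F_{e_1+\dots+e_N}$.

Let $w_\tau(y)$ be the number of sequences with tally $y$ at which the rule $\tau$ stops. Two kinds of rule will matter most. The *fixed rule* $n$ takes $n$ observations. For $y=(s,f)\in\mathcal E$, the rule $\tau_y$ takes $|y|$ observations, and then one more exactly when the tally is $y$. Thus
$$w_{\tau_y}-w_{|y|}=\binom{|y|}{s}\left(\mathbf 1_{y+H}+\mathbf 1_{y+T}-\mathbf 1_y\right).\tag{2.1}$$

Fix one agent. Its $k=N-1$ peers have tallies $\mathbf y=(y_1,\dots,y_k)$, with sum $\bar y$. For a profile $\tau=(\tau_1,\dots,\tau_k)$ of their rules, put $w_\tau(\mathbf y)=\prod_jw_{\tau_j}(y_j)$. The expectations of $g(\mathbf y)$ given $p$, and given the agent's tally $e$, are
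$$\mathbb E_{p,\tau}[g]=\sum_{\mathbf y}w_\tau(\mathbf y)L_{\bar y}(p)g(\mathbf y),\qquad \mathbb E_{e,\tau}[g]=\sum_{\mathbf y}w_\tau(\mathbf y)Q_e(\bar y)g(\mathbf y).$$
The agent reports $r\in\mathcal E$ and receives $S(r;\mathbf y)\in\mathbb R$. We abbreviate $S(r;\cdot)$ to $S(r)$.

**Definition 2.1.** *The reward $S$ is* stopping-proof *if*
$$\mathbb E_{e,\tau}[S(e)]\ge\mathbb E_{e,\tau}[S(r)]$$
*for all $e,r\in\mathcal E$ and all profiles $\tau$. It is* strict *if the inequality is strict whenever $r\neq e$ and the peers take at least two observations in total with positive probability. It is* indifferent *if equality always holds. Its* stake *is*
$$R(n)=\sup\{|S(r;\mathbf y)-S(r';\mathbf y)|:\ r,r'\in\mathcal E,\ |\bar y|\le n\}.$$

Strictness asks for two observations because one can elicit only a mean [9, Lemma 3.1].

Asking for more than a tally does not help, provided equilibrium strategies are strict best responses that do not depend on the peers' rules. Two histories with the same tally give an agent the same beliefs, and hence the same unique best response. The equilibrium then defines a mechanism in which agents report tallies. In particular, neither the order of an agent's observations nor its own rule can be strictly elicited.

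To see the difficulty, consider the reward of [9]. Suppose the reported beta belief has first two moments $M_1,M_2$, and the peers have $s$ successes in $n$ trials. The agent receives a constant minus
$$\left(M_1-\frac sn\right)^2+\left(M_2-\frac{s(s-1)}{n(n-1)}\right)^2.$$
Let there be two peers. The first takes one observation. The second takes one, and tries once more after a failure. Then
$$\mathbb E_{p,\tau}\left[\frac sn\right]=p\,\frac{1+p}2+p(1-p)\frac{1+p}3+(1-p)^2\,\frac p3=p+\frac{p(1-p)}6 .$$
The reportable pairs $(M_1,M_2)$ in [9] form an open set. So the agent gains by overstating its mean, whatever its evidence.

## 3. STOPPING-PROOF MECHANISMS

We first describe the arguments informally. If no stopping rule makes a small lie profitable, then the marginal reward for lying must be a martingale in the peers' observations. It must also ignore their order, since the mechanism sees only tallies.

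For an agent so well informed that it effectively knows $p$, these requirements nearly conflict. A bounded martingale that depends only on the tally is constant, by the Hewitt–Savage law [10]. However, a bounded reward can have an unbounded derivative in the report, or none. Section 3.2 therefore works with weak derivatives, and obtains a growth rate along the way.

For an agent who is uncertain about $p$, the martingale property forces each additional observation to be scored as a one-step forecast. A success followed by a failure must then pay the same as a failure followed by a success. Section 3.3 shows that only the logarithm does this.

### 3.1 The Logarithmic Mechanism

We begin by checking that two observations distinguish all tallies, even without a conjugate prior. The argument is the usual count of sign changes [11].

**Lemma 3.1.** *If $e\ne r$, then $F_e$ and $F_r$ differ in their first or second moment.*

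*Proof.* We have $dF_r/dF_e=\exp g$, where $g(p)=a\log p+b\log(1-p)+\text{const}$ and $(a,b)\ne(0,0)$. The derivative of $g$ has at most one zero in $(0,1)$, so $g$ has at most two. Hence some polynomial $P$ of degree at most two makes $P\cdot(\exp g-1)$ positive at all but finitely many points of $(0,1)$. Integrating against $F_e$ gives $\int P\,dF_r>\int P\,dF_e$. □

**Theorem 3.1.** *The reward $S(r;\mathbf y)=\log Q_r(\bar y)$ is stopping-proof and strict. If $I\subseteq[\delta,1-\delta]$ with $\delta>0$, then $R(n)\le n\log\frac{1-\delta}{\delta}$.*

*Proof.* The expected loss from reporting $r$ instead of $e$ is
$$\sum_{\mathbf y}w_\tau(\mathbf y)Q_e(\bar y)\log\frac{Q_e(\bar y)}{Q_r(\bar y)} .$$
This is the Kullback–Leibler divergence between the two laws of $\mathbf y$, since $w_\tau$ cancels from their ratio. It is nonnegative, and vanishes only if $e$ and $r$ give the same probability to every profile of stopped sequences.

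Suppose the peers can take two observations. Either two peers each take a first observation, or one peer takes a second after some first outcome. In both cases the law of the stopped sequences determines the first two moments of $p$, so Lemma 3.1 gives strictness. Finally, $\delta^{|y|}\le Q_r(y)\le(1-\delta)^{|y|}$ gives the bound on $R$. □

The budget can be balanced by separating scoring from benchmarking, as in [9]. Let $z_{ij}$ be the sum of the reports of all agents other than $i$ and $j$, and pay agent $i$
$$\sum_{j\ne i}\left[\log Q_{r_i}(z_{ij})-\log Q_{r_j}(z_{ij})\right].$$
These payments sum to zero, and agent $i$ cannot affect the subtracted terms. By Theorem 3.1 they are stopping-proof and strict when $N\ge4$ and $m\ge1$.

### 3.2 A General Lower Bound on Stakes

A *test function* is a smooth function $\varphi$ with compact support in $J$. Put $\|\varphi\|=\int(|\varphi|+|\varphi'|)\,dp$. The first lemma concerns a single peer. In its application, $U$ will be a weak derivative of the reward with respect to the report.

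**Lemma 3.2.** *For each $y\in\mathcal E$, let $U(\cdot\,;y)$ be a linear functional on test functions. Suppose that $|U(\varphi;y)|\le\rho(|y|)\|\varphi\|$, where $\liminf_n\rho(n)/n=0$, and that*
$$\sum_yw_\tau(y)\,U(\varphi L_y;y)=0\tag{3.1}$$
*for every rule $\tau$ and test function $\varphi$. Then $U=0$.*

*Proof.* Subtract (3.1) for the fixed rule $|y|$ from (3.1) for $\tau_y$. Multiplication by $L_y$ is a bijection on test functions, so (2.1) gives
$$U(\varphi;y)=U(p\varphi;y+H)+U((1-p)\varphi;y+T).\tag{3.2}$$
Let $b_{n,i}(p)=\binom nip^i(1-p)^{n-i}$, with $b_{n,i}=0$ unless $0\le i\le n$. Iterating (3.2),
$$U(\varphi;y)=\sum_iU\big(\varphi\, b_{n,i};\,y+(i,n-i)\big).\tag{3.3}$$

Define $DU(\varphi;y)=U(\varphi;y+H)-U(\varphi;y+T)$. The iterate $D^jU$ is defined for all tallies with $|y|+j\ge m$, and it also satisfies (3.2). We first show that $D^3U=0$.

Write $(\nabla b_n)_i=b_{n,i-1}-b_{n,i}$. By unimodality of the binomial law,
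$$\sum_i|(\nabla b_n)_i|=2\max_ib_{n,i}=O(n^{-1/2}),$$
uniformly on the support of $\varphi$. Now $b_n$ is a convolution of $j$ binomial laws, each with at least $\lfloor n/j\rfloor$ trials. Placing one $\nabla$ on each factor gives $\sum_i|(\nabla^jb_n)_i|=O(n^{-j/2})$. Since $\partial_pb_n=n\nabla b_{n-1}$, it follows that
$$\sum_i\|\varphi\,(\nabla^3b_n)_i\|=O(n^{-3/2})+n\cdot O(n^{-2})=O(1/n).$$
Applying (3.3) to each term of $D^3U$ and collecting equal tallies,
$$D^3U(\varphi;y)=\sum_iU\big(\varphi\,(\nabla^3b_n)_i;\,y+(i,n+3-i)\big)=O\!\left(\frac{\rho(|y|+n+3)}{n}\right).$$
The right side tends to zero along a subsequence, so $D^3U=0$.

Next suppose that $D^{j+1}U=0$ for some $j\in\{0,1,2\}$. Then $D^jU(\varphi;y)$ depends on $y$ only through $|y|$. Call it $A_{|y|}(\varphi)$. By (3.2),
$$A_n(\varphi)=A_{n+1}(p\varphi)+A_{n+1}((1-p)\varphi)=A_{n+1}(\varphi),$$
so $A_n=A$ is independent of $n$.

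If $j\ge1$, take the $j$th difference of $s\mapsto U(\varphi;(s,n-s))$ with step $\lfloor n/j\rfloor$. This gives
$$\lfloor n/j\rfloor^j\,|A(\varphi)|\le2^j\rho(n)\|\varphi\|,$$
and so $A=0$. If $j=0$, then (3.1) for the fixed rule $n$ reads $0=\sum_iA(\varphi\, b_{n,i})=A(\varphi)$. In either case $D^jU=0$. Taking $j=2,1,0$ in turn completes the proof. □

We next construct a limiting reward for an agent who knows $p$. No actual agent does, but agents with large tallies come close.

**Lemma 3.3.** *Let $S$ be stopping-proof, with $|S(r;\mathbf y)|\le R(|\bar y|)<\infty$. Put $V_\tau(p)=\sup_r\mathbb E_{p,\tau}[S(r)]$. Then $V_\tau$ is Lipschitz, and there are measurable functions $\sigma(p;\mathbf y)$ of $p\in J$, bounded by $R(|\bar y|)$, such that for every profile $\tau$:*

*(a) $\mathbb E_{p,\tau}[\sigma(p)]=V_\tau(p)$ for almost every $p$;*

*(b) for every $r$, $\mathbb E_{r,\tau}[\sigma(p)]\le\mathbb E_{r,\tau}[S(r)]$ for almost every $p$;*

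*(c) for every test function $\varphi$,*
$$\sum_{\mathbf y}w_\tau(\mathbf y)\int(\varphi L_{\bar y})'(p)\,\sigma(p;\mathbf y)\,dp=0 .$$

*Proof.* The function $V_\tau$ is a supremum of polynomials with uniformly bounded degrees and coefficients, so it is Lipschitz.

For $p\in J$ and large $\ell$, let $e_\ell(p)=(\lfloor \ell p\rfloor,\ell-\lfloor \ell p\rfloor)$. Then $L_{e_\ell(p)}(u)^{1/\ell}$ converges uniformly in $u$ to $u^p(1-u)^{1-p}$. The unique maximizer $u=p$ of this limit lies in the support of $F$. Hence $F_{e_\ell(p)}$ concentrates at $p$, and
$$\varepsilon_\ell=\sup_r\big|\mathbb E_{e_\ell(p),\tau}[S(r)]-\mathbb E_{p,\tau}[S(r)]\big|\to0 .$$
Put $\sigma_\ell(p;\mathbf y)=S(e_\ell(p);\mathbf y)$, a step function of $p$. Since $S$ is stopping-proof,
$$V_\tau(p)-2\varepsilon_\ell\le\mathbb E_{p,\tau}[\sigma_\ell(p)]\le V_\tau(p).$$

Pass to a subsequence along which each of the countably many functions $\sigma_\ell(\cdot\,;\mathbf y)$ converges weak-\* in $L^\infty(J)$. Call the limits $\sigma(\cdot\,;\mathbf y)$. Bounded convergence gives (a). Weak-\* limits preserve linear inequalities almost everywhere, which gives (b). For the same reason, almost every $p$ satisfies
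$$\mathbb E_{u,\tau}[\sigma(p)]\le V_\tau(u)$$
for all rational $u\in[0,1]$, and hence for all $u\in[0,1]$.

By (a), equality holds at $u=p$. The derivatives in $u$ therefore agree there whenever $V_\tau'(p)$ exists, as in the envelope theorem [13]. Thus
$$V_\tau'(p)=\sum_{\mathbf y}w_\tau(\mathbf y)L'_{\bar y}(p)\,\sigma(p;\mathbf y)$$
almost everywhere. The sum in (c) consequently equals $\int(\varphi'V_\tau+\varphi V_\tau')\,dp=0$. □

The two lemmas yield our main result.

**Theorem 3.2.** *Consider the setting of Section 2, with any $N\ge2$ and $m\ge0$. If a stopping-proof reward satisfies $\liminf_nR(n)/n=0$, then it is indifferent. In particular, every bounded stopping-proof reward is indifferent.*

*Proof.* Since $R$ is nondecreasing, it is finite everywhere. Subtracting $S(r_0;\mathbf y)$ for a fixed report $r_0$ changes no incentives, so we may assume $|S(r;\mathbf y)|\le R(|\bar y|)$. Take $\sigma$ from Lemma 3.3.

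We remove the peers one at a time. Given $j\in\{1,\dots,k\}$, tallies $y_1,\dots,y_{j-1}$, and rules $\tau_{j+1},\dots,\tau_k$, define
$$U_j(\varphi;y_j)=\sum_{y_{j+1},\dots,y_k}\ \prod_{i>j}w_{\tau_i}(y_i)\int\big(\varphi L_{y_{j+1}+\dots+y_k}\big)'\,\sigma(p;\mathbf y)\,dp .$$
The sum is finite, so $|U_j(\varphi;y_j)|\le C\,R(|y_j|+n_0)\|\varphi\|$, with $C$ and $n_0$ independent of $\varphi$ and $y_j$. This is the growth condition of Lemma 3.2.

Part (c) of Lemma 3.3 says that $U_1$ satisfies (3.1). So $U_1=0$, for every choice of the later rules. But the statement that $U_j=0$ for all choices is exactly (3.1) for $U_{j+1}$. By induction $U_k=0$. That is, $\int\varphi'(p)\sigma(p;\mathbf y)\,dp=0$ for all $\varphi$ and $\mathbf y$. Hence $\sigma(p;\mathbf y)$ is almost everywhere equal to a function $\sigma^*(\mathbf y)$ that does not depend on $p$.

Fix $r$ and $\tau$. By (a) and continuity, $V_\tau(p)=\mathbb E_{p,\tau}[\sigma^*]$ on $I$. The polynomial
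$$p\mapsto\mathbb E_{p,\tau}[\sigma^*-S(r)]$$
is therefore nonnegative on $I$. By (b), its integral against $F_r$ is at most zero. Since $F_r$ has support $I$, the polynomial vanishes. Integrating against $F_e$ gives $\mathbb E_{e,\tau}[S(r)]=\mathbb E_{e,\tau}[\sigma^*]$ for all $e$ and $r$. □

When $I\subseteq[\delta,1-\delta]$, Theorems 3.1 and 3.2 show that the least possible stake of a strict stopping-proof reward has order exactly $n$. The obstruction also survives a large cap on sample sizes and a small tolerance for lying.

**Corollary 3.1.** *Fix $F$, $N$, and $m$. For every $n\ge m$ and $\varepsilon>0$ there are $K\ge n$ and $\eta>0$ with the following property. Suppose $S$ takes values in $[0,1]$, and $\mathbb E_{e,\tau}[S(r)-S(e)]\le\eta$ whenever $e$, $r$, and each peer's rule involve at most $K$ observations. Then $|\mathbb E_{e,\tau}[S(e)-S(r)]|\le\varepsilon$ whenever they involve at most $n$.*

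*Proof.* Otherwise, take counterexamples with $K\to\infty$ and $\eta\to0$. The domain of $S$ is countable, so a subsequence converges pointwise. The limit is bounded and stopping-proof. Only finitely many triples $(e,r,\tau)$ involve at most $n$ observations, so one of them has a gap of at least $\varepsilon$ in the limit. This contradicts Theorem 3.2. □

### 3.3 Uniqueness of the Logarithmic Rule

The mechanism of [9] lets an agent report any beta belief. For fixed sample sizes it is proper on all of them, whether or not they arise from an integer tally. We now ask which rules keep this property under optional stopping.

For $\theta=(\alpha,\beta)\in\Theta=(0,\infty)^2$, let $Q_\theta(y)$ be the expectation of $L_y$ under Beta$(\alpha,\beta)$. In this subsection $\tau$ is a single rule, and $\mathbb E_{\theta,\tau}[g]=\sum_yw_\tau(y)Q_\theta(y)g(y)$. Call $S:\Theta\times\mathcal E\to\mathbb R$ *proper under stopping* if
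$$V_\tau(\theta):=\mathbb E_{\theta,\tau}[S(\theta)]\ge\mathbb E_{\theta,\tau}[S(\theta')]\quad\text{for all }\theta,\theta',\tau .$$
Propriety itself supplies the regularity we need.

**Lemma 3.4.** *If $S$ is proper under stopping, then each $V_\tau$ is locally Lipschitz. Wherever it is differentiable,*
$$dV_\tau(\theta)=\sum_yw_\tau(y)S(\theta;y)\,dQ_\theta(y).\tag{3.4}$$

*Proof.* Fix $\theta_0$ and $n\ge m$, and let $v_\theta=(Q_\theta(y))_{|y|=n}$. We have
$$Q_{\theta_0}(z)\,Q_{\theta_0+z}(y)=Q_{\theta_0}(y+z).$$
For $|y|=|z|=n$, the right side is the Gram matrix of the linearly independent polynomials $L_y$. So the vectors $v_{\theta_0+z}$ form a basis, and we can write $v_\theta=\sum_z\lambda_z(\theta)v_{\theta_0+z}$ with continuous coefficients. Since $\lambda_z(\theta_0)=w_n(z)Q_{\theta_0}(z)>0$, these are bounded away from zero near $\theta_0$.

Each number $u_z(\theta)=\mathbb E_{\theta_0+z,n}[S(\theta)]$ is at most $V_n(\theta_0+z)$. Also,
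$$\sum_z\lambda_z(\theta)u_z(\theta)=V_n(\theta)\ge\mathbb E_{\theta,n}[S(\theta_0)].$$
Hence the $u_z$ are bounded near $\theta_0$. By the basis property, so is $S(\theta;y)$ for $|y|=n$.

Now $V_\tau(\theta)-V_\tau(\theta')\le(\mathbb E_{\theta,\tau}-\mathbb E_{\theta',\tau})[S(\theta)]$, and likewise with $\theta,\theta'$ exchanged. So $V_\tau$ is locally Lipschitz. Finally, $\theta'\mapsto V_\tau(\theta')-\mathbb E_{\theta',\tau}[S(\theta)]$ is minimized at $\theta$, which gives (3.4). □

**Theorem 3.3.** *For any $m\ge0$, a function $S:\Theta\times\mathcal E\to\mathbb R$ is proper under stopping if and only if*
$$S(\theta;y)=c\log Q_\theta(y)+\kappa(y)$$
*for a constant $c\ge0$ and a function $\kappa$.*

*Proof.* Sufficiency follows as in Theorem 3.1. We prove necessity in three steps.

*Step 1: one-step forecasts.* For $y=(s,f)\in\mathcal E$, define the following functions of $\theta$:
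$$q_y=\frac{\alpha+s}{\alpha+\beta+|y|},\qquad \Delta_y=S(\theta;y+H)-S(\theta;y+T),$$
$$G_y=q_yS(\theta;y+H)+(1-q_y)S(\theta;y+T)-S(\theta;y).$$
Note that $Q_\theta(y+H)=q_yQ_\theta(y)$ and $Q_\theta(y+T)=(1-q_y)Q_\theta(y)$. By (2.1),
$$V_{\tau_y}-V_{|y|}=\binom{|y|}sQ_\theta(y)\,G_y ,$$
so $G_y$ is locally Lipschitz. Subtracting the two instances of (3.4) gives
$$d\big(Q_\theta(y)G_y\big)=G_y\,dQ_\theta(y)+Q_\theta(y)\Delta_y\,dq_y,$$
and hence
$$dG_y=\Delta_y\,dq_y .\tag{3.5}$$
This holds wherever $V_{\tau_y}$ and $V_{|y|}$ are differentiable, and so almost everywhere.

Use $(q_y,\alpha+\beta)$ as coordinates on $\Theta$. By (3.5), the derivative of $G_y$ in the second coordinate vanishes almost everywhere. The level sets of $q_y$ are half-lines, so $G_y=g_y(q_y)$ for a locally Lipschitz function $g_y$ on $(0,1)$. Almost everywhere, then, $\Delta_y=g_y'(q_y)$ and
$$S(\theta;y+H)-S(\theta;y)=A_y(q_y),\qquad S(\theta;y+T)-S(\theta;y)=B_y(q_y).\tag{3.6}$$
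Here $A_y(q)=g_y(q)+(1-q)g_y'(q)$ and $B_y(q)=g_y(q)-qg_y'(q)$, as in Savage's representation of a binary scoring rule [17].

*Step 2: order does not matter.* The tally $y+H+T$ can be reached from either $y+H$ or $y+T$. By (3.6), almost everywhere,
$$g_y'(q_y)=A_{y+T}(q_{y+T})-B_{y+H}(q_{y+H}).\tag{3.7}$$
Put $u=\log q_{y+T}$ and $v=\log(1-q_{y+H})$. Then
$$e^u=\frac{\alpha+s}{\alpha+\beta+|y|+1},\qquad e^v=\frac{\beta+f}{\alpha+\beta+|y|+1}.$$
So $\theta\mapsto(u,v)$ is a diffeomorphism onto an open set. Moreover $u-v=\log\frac{q_y}{1-q_y}$, which takes every real value. Equation (3.7) is therefore a Pexider equation [1],
$$\psi(u-v)=\tilde A(u)-\tilde B(v),$$
for locally bounded measurable functions. Applying $\partial_u\partial_v$ in the sense of distributions gives $\psi''=0$. Hence $g_y'(q)=c_y\log\frac q{1-q}+\text{const}$ almost everywhere. Integrating,
$$A_y(q)=c_y\log q+\text{const},\qquad B_y(q)=c_y\log(1-q)+\text{const}.$$

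Substituting into (3.7) gives $c_y(u-v)=c_{y+T}\,u-c_{y+H}\,v+\text{const}$, so $c_y=c_{y+T}=c_{y+H}$. Any two tallies can be extended to a common tally. Thus all the $c_y$ equal one constant $c$, and by (3.6) there are functions $\kappa$ and $\chi$ such that, for almost every $\theta$ and all $y$,
$$S(\theta;y)=c\log Q_\theta(y)+\kappa(y)+\chi(\theta).$$

*Step 3: removing $\chi$ and the null set.* Let $S^*=c\log Q_\theta(y)+\kappa(y)$, and define $V_\tau^*$, $G_y^*$, and $\Delta_y^*$ from it. Since $\sum_yw_\tau(y)\,dQ_\theta(y)=0$, the pair $S^*,V_\tau^*$ satisfies (3.4). So almost everywhere $V_\tau-V_\tau^*=\chi$ and
$$d(V_\tau-V_\tau^*)=\chi\sum_yw_\tau(y)\,dQ_\theta(y)=0 .$$
Being locally Lipschitz, $V_\tau-V_\tau^*$ is constant. The constant equals $\chi$ almost everywhere, so it is the same for all $\tau$. Absorb it into $\kappa$.

Now $V_\tau=V_\tau^*$ is smooth, so $G_y=G_y^*$ and (3.5) holds at every $\theta$. Since $dq_y\ne0$, also $\Delta_y=\Delta_y^*$ everywhere. Hence $S(\theta;y)-S^*(\theta;y)$ is independent of $y$. Its expectation is $V_\tau-V_\tau^*=0$, so $S=S^*$. Finally, $c\ge0$, since the loss from misreporting is $c$ times a divergence that is positive for fixed samples of size at least two. □

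**Corollary 3.2.** *Let $m=0$ and $N\ge2$. Suppose a reward $S(\theta;\mathbf y)$ is proper for every $\theta\in\Theta$ and every profile of peer rules.*

*(i) If it depends on the peers only through $\bar y$, then it equals $c\log Q_\theta(\bar y)+\kappa(\bar y)$ with $c\ge0$.*

*(ii) If it is strictly proper when some peer takes two observations and the rest take none, then it is unbounded below, even against a single observation.*

*Proof.* Let all peers but one take no observations, and apply Theorem 3.3 to the remaining peer. This gives (i). In (ii), strict propriety forces $c>0$. The reward against one success is then $c\log\frac{\alpha}{\alpha+\beta}+\kappa(H)$, which is unbounded below. □

## 4. DISCUSSION

Collective revelation handles unknown sample sizes with bounded rewards. Once those sizes may respond to the data, the stakes must grow with the evidence. Very little responsiveness is needed, since the proof of Theorem 3.2 uses only fixed rules and the rules $\tau_y$. A bounded mechanism that tolerates one optional extra observation, after a planned sample of any size, already provides no incentive against fixed samples.

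The impossibility rests on two features of the model. First, the order of observations is unverifiable. If the administrator could certify the first observations of two peers, it could apply the original bounded rule to those. Second, the same reporting strategy must work under all stopping rules. Our results do not cover an administrator who knows the rules, or equilibria in which reports vary with what agents know about their peers' rules.

Several questions remain. Under a beta prior the logarithmic rule has infinite stake, and we do not know whether a strict stopping-proof reward for integer tallies can keep every $R(n)$ finite. Theorem 3.3 does not decide this, because it assumes propriety on all beta beliefs. We have also not classified rewards that use several peers when $m\ge1$. Finally, Corollary 3.1 gives no rate, and it would be useful to know how quickly incentives decay as the cap on sample sizes grows.

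## APPENDIX

## A. NORMALLY DISTRIBUTED OBSERVATIONS

Let observations be $N(\mu,1)$, with a normal prior on $\mu$ and a floor $m\ge1$. A tally is now a pair $(x,n)$, where $x$ is the sum of $n$ observations. Rules and rewards are Borel measurable. Stopping-proofness, indifference, and the stake $R(n)$ are defined as in Definition 2.1.

Let $\gamma_n$ be the $N(0,n)$ density. By sufficiency, the tally produced by a rule $\tau$ has density
$$P_{\mu,\tau}(x,n)=w_\tau(x,n)\,\gamma_n(x-n\mu),\qquad 0\le w_\tau\le1 .$$
The map $\mu\mapsto P_{\mu,\tau}$ is continuously differentiable into $L^1$, with bounded derivative. Let $W$ be the space of functions $\Phi(\mu,x)$ with finite norm $\|\Phi\|_1+\|\partial_\mu\Phi\|_1$. Test functions are now smooth and compactly supported on $\mathbb R$. The following lemma replaces Lemma 3.2.

**Lemma A.1.** *For $n\ge m$, let $U_n$ be a bounded linear functional on $W$, with $\liminf_n\|U_n\|/n^d=0$ for some integer $d\ge1$. Suppose that $\sum_nU_n\big(\varphi(\mu)P_{\mu,\tau}(x,n)\big)=0$ for every rule $\tau$ and test function $\varphi$. Then every $U_n$ is zero.*

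*Proof.* Define the bounded operator $\mathcal K$ on $W$ by
$$\mathcal K\Phi(\mu,x)=\int\Phi(\mu,x')\gamma_1(x-x'-\mu)\,dx' .$$
Compare the fixed rule $n$ with the rule that takes one more observation when $x$ lies in an interval $B$. This gives
$$U_n(\Phi)=U_{n+1}(\mathcal K\Phi)\quad\text{for }\Phi=\varphi(\mu)\mathbf 1_B(x)\gamma_n(x-n\mu).$$
These functions span a dense subspace of $W$. Indeed, step functions uniformly approximate test functions of $x$, sums of products of test functions are dense in $C_c^\infty(\mathbb R^2)$, and $\gamma_n$ is smooth and positive. Hence $U_n=U_{n+\ell}\circ\mathcal K^\ell$ for all $\ell$.

The kernel of $\mathcal K^\ell$ is $\gamma_\ell(x-x'-\ell\mu)$, and $\|\gamma_\ell^{(j)}\|_1=O(\ell^{-j/2})$. So for $\Phi\in C_c^\infty(\mathbb R^2)$, the norm of $\mathcal K^\ell\partial_x^j\Phi$ in $W$ is $O(\ell^{(1-j)/2})$. Taking $j=2d+1$ and letting $\ell\to\infty$ along a suitable subsequence gives $U_n(\partial_x^j\Phi)=0$.

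For fixed $\varphi$, the functional $\chi\mapsto U_n(\varphi(\mu)\chi(x))$ is bounded on $L^1$. It is thus represented by a bounded function of $x$. That function has vanishing $j$th derivative, so it is a bounded polynomial, hence a constant $A_n(\varphi)$. The functional $A_n$ is bounded in the norm $\|\varphi\|_1+\|\varphi'\|_1$. By density, $U_n(\Phi)=A_n(\int\Phi\,dx)$ on $W$. The hypothesis for the fixed rule $n$ now reads $A_n(\varphi)=0$. □

**Theorem A.1.** *In the normal setting, with any $N\ge2$ and $m\ge1$, a stopping-proof reward is indifferent if $\liminf_nR(n)/n^d=0$ for some integer $d\ge1$.*

*Proof.* Normalize $S$ as in Theorem 3.2, and put $V_\tau(\mu)=\sup_r\mathbb E_{\mu,\tau}[S(r)]$. We repeat the construction of Lemma 3.3 with $e_\ell(\mu)=(\ell\mu,\ell)$, whose posterior concentrates at $\mu$. Since $P_{\mu,\tau}$ is Lipschitz in $L^1$, the function $V_\tau$ is Lipschitz and $\varepsilon_\ell\to0$.

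Take weak-\* limits of $S(e_\ell(\mu);\mathbf y)$ jointly in $(\mu,x_1,\dots,x_k)$, for each vector of sample sizes. For each profile $\tau$, the same arguments give (a) and (b), and (c) becomes
$$\int\sigma(\mu;\mathbf y)\,\partial_\mu\Big[\varphi(\mu)\prod_iP_{\mu,\tau_i}(y_i)\Big]\,d\mathbf y\,d\mu=0 .$$
Here integration over a tally includes summation over its size.

To remove peer $j$, fix rules for the later peers. Fix a sample size and a test function $\chi_i(x_i)$ for each earlier peer. With peer $j$ at size $n$, set
$$U_{j,n}(\Phi)=\int\sigma\;\partial_\mu\Big[\Phi(\mu,x_j)\prod_{i<j}\chi_i(x_i)\prod_{i>j}P_{\mu,\tau_i}(y_i)\Big].$$
Its norm is at most $C\,R(n+n_0)$. By (c) and Lemma A.1, $U_{1,n}=0$. If $U_{j,n}=0$ for all choices, then taking $\Phi=\varphi\chi_j$ gives the hypothesis of Lemma A.1 for peer $j+1$. By induction, $\int\sigma\,\varphi'\prod_i\chi_i=0$ for all test functions and sample sizes. So $\sigma(\mu;\mathbf y)=\sigma^*(\mathbf y)$ almost everywhere.

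By (a), the continuous function $\mu\mapsto\mathbb E_{\mu,\tau}[\sigma^*-S(r)]$ is nonnegative. By (b), its integral against the posterior of $r$ is at most zero. That posterior has full support, so the function vanishes. Every report therefore has the same expected reward. □
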